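# Ensemble Validation: Variety Has a Price if the Data Choose the Selectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $m$ classifiers is validated on $n$ withheld examples, which may be used to train the other classifiers. If the size of a Gibbs ensemble is fixed in advance, its error bound depends on $m$ only through the fraction selected. We show that this fails if the size or the weights are chosen after validation, and we find the optimal extra term up to an additive $o(1)$. For Hoeffding bounds it is $\frac12\ln(\ln m/\pi)$ while $\ln m=o(\sqrt n)$, and it levels off near $\frac14\ln n$. For PAC-Bayes-kl bounds it reaches $\ln\sqrt{\pi n/2}$. The leading term is needed even for uniformly random splits of a data set of polynomial size, with one symmetric learning rule.

## I. Introduction

A Gibbs ensemble answers each query with a randomly drawn member. One way to build it is to split the data many times, train a classifier on each split, and keep those that do best on their withheld examples. Bax and Kooti [1] bound the error rate of such an ensemble. For $s$ classifiers kept out of $m$, with $n$ validation examples each and failure probability $\delta$, their bound range is within small constants of an "ideal" range,

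$$\sqrt{\frac{\ln\frac ms+\ln\frac1\delta}{2n}}.$$

The numerator does not grow with $m$ at fixed $s/m$, and it lacks the $\ln n$ term of the usual PAC-Bayes bounds. They ask whether their improvement extends to arbitrary posterior distributions.

Their $s$ is fixed before validation, while a posterior is chosen afterward. We determine how close to the ideal a bound can come when the choice is made afterward. The $\ln n$ term returns, even if the only choice is how many of the best classifiers to keep. For example, the standard PAC-Bayes-kl bound contains the term $\ln(2\sqrt n)$. In the setting of [1], for large $n$, no valid bound can lower that term by as much as $0.47$.

The obstacle to such a lower bound is that no classifier sees its own validation data, yet the classifiers must be misvalidated together, and by the same amount. We give two ways to arrange this. The first uses disjoint folds and gives sharp constants. The second uses uniformly random splits and needs at most $n^2$ examples in all.

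Section II covers related work. Section III sets up the problem and reviews upper bounds. Section IV shows how to coordinate misvalidations, and Section V uses that to find the optimal bound. Section VI treats random splits. Section VII compares the bounds, and Section VIII discusses what remains open.

## II. Related Work

PAC-Bayes bounds [2] hold for all posteriors at once. Maurer [3] reduced their sample-size term to $\ln(2\sqrt n)$ and showed that the exponential moment in his proof is at least $\sqrt n$. Germain et al. [4] and Bégin et al. [5] extended the proof to any convex comparison of error rates, and Foong et al. [6] studied the limits of that proof. These results show what one proof method can give. Our lower bounds apply to every valid bound of the given form.

The term can be avoided by fixing a tuning parameter in advance [7] or by accepting a larger multiplier on the divergence [8]. Li and Long [9] show that a selection penalty is necessary, with an $O(\ln n)$ slack that is as large as the term studied here. Langford's question about the term (see [6]) concerns a prior that is independent of the data. We do not address it, since our classifiers, like those of [1], are trained on each other's validation examples.

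The closest lower bounds are Hommel's for arbitrarily dependent p-values [10] and Blanchard and Fleuret's for Occam's hammer [11, Proposition 5]. We take from them the idea of placing failures at different levels on disjoint events. They prescribe a joint distribution directly. Blanchard and Fleuret note two drawbacks of their example: the selected set is not chosen from the observed statistics, and the statistics are not averages of i.i.d. samples. Our examples have neither drawback.

The modular sum in Section IV is a standard strategy in hat-guessing games [12]. Algebraic learning rules have been used before to give lower bounds for cross-validation without selection [13].

## III. Fixed and Chosen Ensemble Sizes

A *scheme* consists of $N$ i.i.d. examples and $m$ classifiers. Classifier $i$ has a validation set of $n$ indices, chosen independently of the examples, and it is a function of the examples outside that set. Let $p_i$ be its validation error rate and $p_i^*$ its actual error rate. Given its training data, $np_i$ is $\mathrm{Binomial}(n,p_i^*)$.

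For weights $Q$ on the classifiers, let $E_Q$ be the weighted average, and let $K(Q)=\sum_i Q_i\ln(mQ_i)$ be the divergence from the uniform prior. For equal weights on a set $S$ of size $s$, we write $E_S$, and $K=\ln(m/s)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We compare a validation error rate $x$ with an actual error rate $p$ through a *score*. The two main scores are

$$Y_H(x,p)=2n(p-x)^2,\qquad Y_{kl}(x,p)=n\,\mathrm{kl}(x,p)$$

for $x<p$, and both are zero for $x\ge p$. Here $\mathrm{kl}(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. In general, a score is any jointly convex $Y$ that is nonincreasing in $x$ and satisfies $0\le Y\le Y_{kl}$. We study bounds of the form

$$Y(E_Qp_i,\,E_Qp_i^*)\le K(Q)+\ln\frac1\delta+\ln A.\tag{1}$$

The ideal bound has $Y=Y_H$ and $A=1$.

For a fixed size $s$, the ideal bound holds by a standard argument [7]. Let $G_i=2\sqrt n(p_i^*-p_i)$. Hoeffding's lemma gives $\mathbb E e^{\beta G_i-\beta^2/2}\le1$. By the Markov and Jensen inequalities, with probability at least $1-\delta$, every $S$ of size $s$ has $\beta E_SG_i-\beta^2/2\le\ln\frac{m}{s\delta}$. Now take $\beta=\sqrt{2\ln\frac m{s\delta}}$.

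For choices made after validation, define two constants:

- $A_{\rm weight}$ is the infimum of the $A$ such that, in every scheme with the given $m$ and $n$, Inequality 1 holds for all $Q$ at once with probability at least $1-\delta$.
- $A_{\rm size}$ is defined in the same way, but Inequality 1 need only hold for $m$ ensembles: for each $s$, equal weights on the $s$ classifiers with the lowest validation error rates.

Clearly $A_{\rm size}\le A_{\rm weight}$.

Let $X\sim\mathrm{Binomial}(n,p)$, and abbreviate $Y(X/n,p)$ to $Y$. Chernoff's bound gives $\Pr\{Y\ge y\}\le e^{-y}$. Integrating by parts,

$$\mathbb E[e^Y;\ a\le Y\le b]\le 1+b-a\qquad(0\le a\le b).\tag{2}$$

Define

$$I=\sup_p\ \mathbb E[e^Y;\ Y\le\ln m],\qquad \ell=\min(n,\ln m).$$

Each value of $X$ contributes at most one to this expectation. Together with Inequality 2, this gives $I\le1+\ell$. Assume from now on that $\ell\ge10$ and $0<\delta\le\frac12$, and put $\epsilon=1/\ell$.

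The PAC-Bayes proof [3]–[5] uses only marginal distributions, so it applies to schemes. Let $Y_i=Y(p_i,p_i^*)$. By convexity and change of measure, for all $Q$,

$$Y(E_Qp_i,E_Qp_i^*)\le E_QY_i\le K(Q)+\ln\Big(\frac1m\sum_ie^{Y_i}\Big).$$

With probability at least $1-\epsilon\delta$, no $Y_i$ exceeds $\ln\frac m{\epsilon\delta}$. By Inequality 2, each $e^{Y_i}$ restricted to that range has mean at most $I+1+\ln\frac1{\epsilon\delta}$. Markov's inequality at level $(1-\epsilon)\delta$ gives

$$A_{\rm weight}\le\frac{I+1+\ln\frac1{\epsilon\delta}}{1-\epsilon}\le I+C\ln\frac\ell\delta.\tag{3}$$

## IV. Coordinating Misvalidations

For Inequality 3 to be tight, the badly misvalidated classifiers must share nearly the same score, and that score must vary from one data set to another. We now build a scheme with this behavior.

Let $U$ be uniform on $[0,1]$ and independent of $X$. Let $J<q$ be positive integers. Let $F_1,\dots,F_J$ be disjoint events for the pair $(X,U)$, with probabilities $\pi_j$ satisfying $q\sum_j\pi_j\le\epsilon$.

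Each example has a fair random label. Its input holds $q$ bits, each a copy of the label flipped independently with probability $p$. The input also holds $q+1$ independent uniform tags. For $\gamma\in\mathbb Z_q$, *stump* $\gamma$ predicts bit $\gamma$. Every stump has actual error rate $p$.

Take $m$ disjoint folds of $n$ examples. Let $X_{i\gamma}$ be the number of errors of stump $\gamma$ on fold $i$, and let $U_{i\gamma}$ be tag $\gamma$ of that fold's first example. These pairs are independent copies of $(X,U)$. Give each fold two numbers:

- If exactly one $\gamma$ has $(X_{i\gamma},U_{i\gamma})\in F_1\cup\dots\cup F_J$, let $\gamma_i$ be that $\gamma$, and let $j_i$ be the index of its event.
- Otherwise let $j_i=0$, and use the last tag of the first example to draw $\gamma_i$ uniformly from $\mathbb Z_q$.

By symmetry, $\gamma_i$ is uniform and independent of $j_i$. For $j\ge1$,

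$$w_j:=\Pr\{j_i=j\}=q\pi_j\Big(1-\sum_k\pi_k\Big)^{q-1}\ge(1-\epsilon)q\pi_j.\tag{4}$$

Classifier $i$ is validated on fold $i$. It is the stump with index

$$\sum_{k\ne i}(j_k-\gamma_k)\bmod q,$$

which depends only on the other folds.

Let $\sigma=\sum_{k}(j_k-\gamma_k)\bmod q$, summing over all folds. Then $\sigma$ is uniform on $\mathbb Z_q$ and independent of $(j_1,\dots,j_m)$. Classifier $i$ is stump $\sigma-j_i+\gamma_i$. So every fold with $j_i=\sigma$ is assigned its own stump $\gamma_i$. We have shown:

> **Coordination.** For each $1\le j\le J$, the event $\sigma=j$ has probability $1/q$. Given that event, the number of classifiers whose validation error count and tag lie in $F_j$ is at least a $\mathrm{Binomial}(m,w_j)$ variable.

Thus $\sigma$ selects one kind of misvalidation and makes it nearly $q$ times as common as usual.

## V. The Price of Variety

We now prove that for every score, every $m$ and $n$ with $\ell\ge10$, and every $0<\delta\le\frac12$,

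$$\boxed{\,I-C\ln\frac\ell\delta\ \le\ A_{\rm size}\ \le\ A_{\rm weight}\ \le\ I+C\ln\frac\ell\delta.\,}\tag{5}$$

The Appendix evaluates $I$ as $\ell\to\infty$. For the Hoeffding score,

$$I=\Theta\big(\min(\sqrt{\ln m},\,n^{1/4})\big),\qquad I\sim\sqrt{\frac{\ln m}{\pi}}\ \text{ if }\ln m=o(\sqrt n).\tag{6}$$

For the kl score,

$$I=\Theta(\sqrt\ell),\qquad I\sim\sqrt{\frac{\pi n}2}\ \text{ if }\frac{\ln m}n\to\infty.\tag{7}$$

In both cases $I\ge c\,\ell^{1/4}$. So for fixed $\delta$, both $\ln A_{\rm size}$ and $\ln A_{\rm weight}$ equal $\ln I+o(1)$. Choosing the single number $s$ costs as much as choosing an arbitrary posterior.

Only the first inequality in (5) remains to be proved. Fix $p$, and set

$$B=\frac{1+\ell}\epsilon,\qquad q=\Big\lceil\frac B{\epsilon\delta}\Big\rceil,\qquad J=\lceil(1+\epsilon)\delta q\rceil<q,$$

$$I'=\mathbb E\Big[e^Y;\ \ln\frac q\epsilon\le Y\le\ln\frac{\epsilon^3m}2\Big].$$

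Apply Inequality 2 to the two omitted ranges:

$$I'\ge\mathbb E[e^Y;\,Y\le\ln m]-2-\ln\frac{2q}{\epsilon^4}\ge\mathbb E[e^Y;\,Y\le\ln m]-C\ln\frac\ell\delta.$$

Also, $\epsilon I'\le\epsilon(1+\ell)\le2$. So it is enough to show that $A_{\rm size}\ge(1-6\epsilon)I'$ whenever $I'\ge1$, and then take the supremum over $p$.

Sort the outcomes counted in $I'$ into bins by rounding $Y$ down to a multiple of $\epsilon$. There are at most $\min(n+1,\,1+\ln m/\epsilon)\le B$ nonempty bins. Let

$$v=\frac{e^{-\epsilon}I'}{J+B}.$$

Using $U$, cut a bin with rounded value $y$ and probability $\pi$ into $\lfloor\pi e^y/v\rfloor$ events of probability $ve^{-y}$ each, and discard the remainder. The sum of $\pi e^y$ over bins is at least $e^{-\epsilon}I'$. So we get at least $e^{-\epsilon}I'/v-B=J$ events.

Keep $J$ of them as $F_1,\dots,F_J$, with rounded values $y_1,\dots,y_J$. They lie in $\{Y\ge\ln(q/\epsilon)\}$, so their total probability is at most $\epsilon/q$, and Section IV applies.

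Since $1\le B\le\epsilon\delta q$, we have $J+B\le(1+3\epsilon)\delta q$. Inequality 4 then gives

$$w_j\ge(1-\epsilon)\,q\,v\,e^{-y_j}\ge(1-5\epsilon)\frac{I'}\delta e^{-y_j}\ge e^{-y_j}\ge\frac2{\epsilon^3m}.$$

By Chebyshev's inequality, a $\mathrm{Binomial}(m,w_j)$ variable falls below $(1-\epsilon)mw_j$ with probability at most $1/(\epsilon^2mw_j)\le\epsilon/2$. So, with probability at least

$$\frac Jq\Big(1-\frac\epsilon2\Big)\ge(1+\epsilon)\Big(1-\frac\epsilon2\Big)\delta>\delta,$$

there is a $j$ for which the number $s$ of classifiers with $Y_i\ge y_j$ satisfies

$$\frac sm\ge(1-6\epsilon)\frac{I'}\delta e^{-y_j}.$$

All actual error rates equal $p$, and the score is nonincreasing in the validation error rate. So these $s$ classifiers have the lowest validation error rates, and their ensemble $S$ has

$$Y(E_Sp_i,E_Sp_i^*)\ge y_j\ge\ln\frac ms+\ln\frac1\delta+\ln\big((1-6\epsilon)I'\big).$$

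Hence Inequality 1 fails with probability greater than $\delta$ for every $A<(1-6\epsilon)I'$. This proves (5).

## VI. Random Splits

The scheme in Section IV uses $mn$ examples, which can be exponential in $n$, and its learner knows the fold boundaries. Neither feature is needed for the leading term.

Let $\tau\le\min(\ln m,\,n,\,N/n)$ be sufficiently large. Draw the $m$ validation sets independently and uniformly from the size-$n$ subsets of $N$ examples. We prove that there are a distribution and one deterministic, permutation-invariant learning rule with the following property. With probability at least $1-C/\ln\tau$, there is an $s$ for which the $s$ classifiers with the lowest validation error rates satisfy

$$\boxed{\,Y_{kl}(E_Sp_i,E_Sp_i^*)\ \ge\ \ln\frac ms+\frac12\ln\tau-9\ln\ln\tau.\,}\tag{8}$$

If also $\tau\le\sqrt n$, the same holds for $Y_H$.

So for any fixed $\delta$, the ideal bound fails at some size with probability tending to one. By (6) and (7), the term $\frac12\ln\tau$ matches the optimal price once $N\ge n\min(\ln m,\sqrt n)$ for the Hoeffding score, or $N\ge n\ell$ for the kl score.

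The learner computes a checksum of its training labels. There is a narrow window, determined by the full data set, with a special property. If one validation label sum falls in that window, and the others have a prescribed magnitude, then the checksum reveals the signs of the others.

### A. The learning rule

Set

$$L=\ln\tau,\quad u=\frac\tau L,\quad r=\sqrt{\frac un},\quad\eta=\frac{L^6}u,\quad D=n\eta r=\frac{L^6}r,\quad d=\Big\lfloor\log_2\frac u{L^3}\Big\rfloor,\quad q=2^d.$$

Then $r\le L^{-1/2}$, $d=O(L)$, $d\eta=o(1)$, $n\eta\ge L^6$, and $D^2=L^6n\eta$. All estimates in this section are as $\tau\to\infty$, uniformly in $m$, $n$, and $N$.

An input is one of the cells $0,1,\dots,d$. Each cell $j\ge1$ has probability $\eta$. Labels are fair signs, independent of inputs, so every classifier has actual error rate $\frac12$. For $\gamma=\sum_{j=1}^d2^{j-1}\gamma_j$ with binary digits $\gamma_j$, define a classifier by $h_\gamma(0)=1$ and $h_\gamma(j)=2\gamma_j-1$.

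Let $W_j$ be the sum of the training labels in cell $j$. The rule outputs $h_\gamma$ for

$$\gamma=\Big(-\lfloor rW_0+\theta_0\rfloor-\sum_{j=1}^d2^{j-1}\Big\lfloor\frac{W_j}{2D}+\theta_j\Big\rfloor\Big)\bmod q.\tag{9}$$

The offsets $\theta_j$ are the same for all splits. For the analysis, draw them independently, with $\theta_0$ uniform on $[0,q)$ and the others uniform on $[0,1)$. Some fixed choice of offsets does at least as well as the average, which gives a deterministic rule.

### B. When the rule guesses the signs

Let $T_j$ be the label sum in cell $j$ over all $N$ examples. Let $R_j$ be the sum over a validation set $V$, so that $W_j=T_j-R_j$. For $j\ge1$, let

$$z_j=\frac{T_j+D}{2D}+\theta_j,\qquad k_j=\lfloor z_j\rfloor.$$

Call the offsets *safe* if each $z_j$ is more than $1/(2L^2)$ from every integer. They are unsafe with probability at most $d/L^2=O(1/L)$.

Put $t_0=rn(1-d\eta)$. Let $t$ be the unique number in $[t_0,\,t_0+q/r)$ for which

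$$r(T_0-t)+\theta_0+\sum_{j=1}^d2^{j-1}k_j\in q\mathbb Z.$$

This $t$ does not depend on $V$. Because $\theta_0$ is uniform, $t$ is uniform on its interval and independent of the examples. Define disjoint events

$$H_\gamma=\Big\{t-\tfrac1r<R_0\le t,\ \text{ and }\ |R_j-h_\gamma(j)D|\le\tfrac D{L^2}\text{ for all }j\ge1\Big\}.$$

Suppose the offsets are safe and $H_\gamma$ occurs. Then the first floor in Equation 9 is congruent to $-\sum_j2^{j-1}k_j$ modulo $q$. The argument of floor $j$ is within $1/(2L^2)$ of $z_j-\gamma_j$, so that floor equals $k_j-\gamma_j$. The $k_j$ cancel, and the rule outputs $h_\gamma$.

### C. The weight of these events

Fix $t$. Let $n_j$ be the number of examples of $V$ in cell $j$. Call $V$ *balanced* if $|n_j-n\eta|\le n\eta/(4L^2)$ for all $j\ge1$. By Chebyshev's inequality, $V$ is unbalanced with probability at most $16d/L^2=O(1/L)$.

Now fix the cells of all examples and a balanced $V$. Let $\rho=rt/t_0$, so that $1\le\rho/r\le1+2/L^3$. Let $P_\gamma$ be the distribution under which the labels in $V$ are independent, with mean $\rho h_\gamma(j)$ in cell $j$. Under $P_\gamma$, the sums $R_j$ are independent, and we treat them separately.

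- For $j\ge1$, the mean of $R_j$ is within $D/(2L^2)$ of $h_\gamma(j)D$, and its variance is at most $2n\eta$. So its condition in $H_\gamma$ fails with probability at most $8/L^2$.
- The mean of $R_0$ is $\rho n_0$. It differs from $t=\rho n(1-d\eta)$ by $O(L^5/r)=o(\sqrt n)$. The window for $R_0$ has length $1/r=o(\sqrt n)$ and holds at least $1/(4r)$ integers with the parity of $n_0$. By the de Moivre–Laplace local limit theorem, each has probability at least $c/\sqrt n$.

So $P_\gamma(H_\gamma)\ge c/(r\sqrt n)=c/\sqrt u$.

Let $\Lambda_\gamma$ be the likelihood ratio of $P_\gamma$ to fair labels, and define

$$g_V=\sum_\gamma\Lambda_\gamma\mathbf 1_{H_\gamma}.$$

Its mean over fair labels is

$$\mu_V=\sum_\gamma P_\gamma(H_\gamma)\ge\frac{cq}{\sqrt u}\ge\frac{c\sqrt u}{L^3}\ge1.\tag{10}$$

We need two facts about the values of $g_V$. First, if $h_\gamma$ makes $k$ errors on $V$, then

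$$\Lambda_\gamma=(1+\rho)^{n-k}(1-\rho)^k\le\exp Y_{kl}(k/n,\tfrac12),\tag{11}$$

because the right side is the maximum of the middle expression over $\rho\in[0,1]$.

Second, with $M=\sum_{j=0}^dh_\gamma(j)R_j$,

$$\ln\Lambda_\gamma=\tfrac n2\ln(1-\rho^2)+M\operatorname{artanh}\rho.$$

On $H_\gamma$ we have $M=t+dD+O(L^5/r)=(1+o(1))rn$. So whenever $g_V\ne0$, the value $\ln g_V$ lies in an interval of length $O(L^5)$ that depends only on $t$. The upper end of that interval is at most $2u$.

### D. Averaging over splits

Next we show that the average of $g_V$ over splits is large for most data sets. Keep $t$ fixed. Let $f_V=g_V/\mu_V$ for balanced $V$, and let $f_V=g_V=0$ otherwise. Let $\mathbb E_V$ be the average over all size-$n$ subsets, and let $f=\mathbb E_Vf_V$. Averaging over labels and cells gives $\mathbb Ef=1-O(1/L)$.

Given the cells, $f_V$ and $f$ are functions of $N$ fair signs. The Fourier coefficient $\hat f_V(Z)$ is zero unless $Z\subseteq V$. With $\alpha=n/N$, the fraction of sets $V$ that contain $Z$ is at most $\alpha^{|Z|}$. By the Cauchy–Schwarz inequality,

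$$\hat f(Z)^2\le\alpha^{|Z|}\,\mathbb E_V\hat f_V(Z)^2.$$

Bonami's hypercontractive inequality [14] states that every function $\phi$ of fair signs satisfies $\sum_Z\alpha^{|Z|}\hat\phi(Z)^2\le\|\phi\|_{1+\alpha}^2$ for $0\le\alpha\le1$. Each $f_V$ has mean at most one and takes values in $[0,e^{2u}]$. Since $\alpha\le1/\tau$,

$$\|f\|_2^2\le\mathbb E_V\|f_V\|_{1+\alpha}^2\le e^{4\alpha u}\le e^{4/L}.$$

This holds for every assignment of cells, so $f$ has variance $O(1/L)$. Hence $f\ge\frac12$ with probability $1-O(1/L)$. The same holds for the random $t$, since it is independent of the examples.

### E. Selecting the ensemble

Fix examples and offsets for which the offsets are safe and $f\ge\frac12$. By Inequality 10, $\mathbb E_Vg_V\ge c\sqrt u/L^3$.

Cover the range of $\ln g_V$ by $O(L^5)$ unit intervals. One of them, say $[y,y+1]$ with $y\le2u$, carries at least $c\sqrt u/L^8$ of that average. By Subsection B and Inequality 11, any split with $\ln g_V\ge y$ yields a classifier with kl score at least $y$. So the fraction $\pi$ of all splits that yield such a classifier satisfies

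$$\pi\ge c\,e^{-y}\sqrt u/L^8.$$

The number $s$ of these splits among the $m$ drawn is $\mathrm{Binomial}(m,\pi)$. Its mean is at least $e^{\tau-2u}$, so $s\ge m\pi/2$ with probability $1-O(1/L)$. These $s$ classifiers have the lowest validation error rates, and their ensemble has kl score at least

$$y\ge\ln\frac ms+\frac12\ln\tau-8.5\ln\ln\tau-C.$$

This proves Inequality 8.

If $\tau\le\sqrt n$, then $y=o(\sqrt n)$. Since $\mathrm{kl}(\frac12-x,\frac12)=2x^2+O(x^4)$, a kl score of at least $y$ implies a Hoeffding score of at least $y-O(y^2/n)=y-o(1)$. So Inequality 8 holds for $Y_H$ as well.

## VII. Comparing Bounds

The table gives the smallest term $\ln A$ that can be added to $\ln\frac ms+\ln\frac1\delta$, for fixed $\delta$ as $m,n\to\infty$.

| Size or weights | Score | Range | Optimal $\ln A$ |
|---|---|---|---|
| size fixed in advance | Hoeffding | all $m,n$ | at most $0$ |
| chosen from the data | Hoeffding | $\ln m=o(\sqrt n)$ | $\frac12\ln\frac{\ln m}\pi+o(1)$ |
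| chosen from the data | Hoeffding | $\ln m\ge\sqrt n$ | $\frac14\ln n+O(1)$ |
| chosen from the data | kl | $\ln m\le n$ | $\frac12\ln\ln m+O(1)$ |
| chosen from the data | kl | $\ln m/n\to\infty$ | $\frac12\ln\frac{\pi n}2+o(1)$ |

The last entry is below Maurer's $\ln(2\sqrt n)$ by $\frac12\ln\frac8\pi<0.47$.

None of this contradicts [1]. At a selectivity fixed in advance, variety remains free. A larger $m$ offers more selectivities to choose from, and that choice is what carries the price. The price is a lower-order term, so bounds with a multiplier above one on $\ln\frac ms$ can absorb it.

## VIII. Discussion

When classifiers are trained on each other's validation data, the convexity, change-of-measure, and Markov steps of the PAC-Bayes proof can all be nearly tight at once. In practice, one can fix the ensemble size first and use the ideal bound, or choose it afterward and use Inequality 3. A smaller extra term requires assumptions on the learner, the distribution, or the splits. Our learners are designed as worst cases, and we do not claim that common learners behave this way.

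Two questions remain. Inequality 8 grows only if the withheld fraction $n/N$ tends to zero. We do not know whether the price stays bounded for a fixed fraction, such as 10%, or whether $\frac12\ln(N/n)$ is an upper bound up to lower-order terms. We also do not know how much of the $\ln\ln\tau$ loss in Inequality 8 is necessary for uniformly random splits.

## Appendix

Write $x=k/n$ and $b_k=\binom nkx^k(1-x)^{n-k}$, so that

$$\Pr\{X=k\}=b_k\,e^{-n\,\mathrm{kl}(x,p)}.$$

We have $b_0=b_n=1$. By Stirling's formula, for $0<k<n$, the value $b_k$ is within a constant factor of $(2\pi nx(1-x))^{-1/2}$, and their ratio tends to one as $\min(k,n-k)\to\infty$. Outcomes with $x\ge p$ contribute at most one to $I$ in total.

### A. How to Evaluate $I$ for the kl Score

Each $k<np$ with $Y\le\ln m$ contributes exactly $b_k$. Comparison with an integral gives, for fixed $0<p\le1$,

$$\sum_{k<np}b_k\sim\sqrt{\frac n{2\pi}}\int_0^p\frac{dx}{\sqrt{x(1-x)}}=\sqrt{\frac{2n}\pi}\,\arcsin\sqrt p.$$

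So $I\le(1+o(1))\sqrt{\pi n/2}$. If $\ln m/n\to\infty$ and $p<1$ is fixed, then eventually $Y\le n\ln\frac1{1-p}\le\ln m$ for every outcome. Letting $p$ approach one gives the asymptotic formula in (7).

For general $m$, let $\psi=\arcsin\sqrt p-\arcsin\sqrt x$. By Jensen's inequality, $\mathrm{kl}(x,p)\ge-2\ln\cos\psi\ge\psi^2$. So the contributing $k$ have $0<\psi\le\sqrt{\ln m/n}$, and the same integral comparison gives $I\le C+C\sqrt{\ln m}$.

For the lower bound, take $p=\frac12$, so that $\mathrm{kl}(x,p)\le4(p-x)^2$. Every $k$ with $0<\frac12-x\le\frac12\sqrt{\ell/n}$ contributes at least $c/\sqrt n$. This gives $I\ge c\sqrt\ell$ and completes (7).

### B. How to Evaluate $I$ for the Hoeffding Score

For the lower bound, take $p=\frac12$ and $a=\min(\ln m,\sqrt n)$. There are $\sqrt{na/2}+O(1)$ values of $k$ with $0<Y\le a$. Each contributes

$$b_k\,e^{Y-n\,\mathrm{kl}(x,1/2)}=(1+o(1))\sqrt{\frac2{\pi n}}\;e^{-O(a^2/n)}.$$

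So $I\ge c\sqrt a$, and $I\ge(1-o(1))\sqrt{\ln m/\pi}$ if $\ln m=o(\sqrt n)$.

For an upper bound in terms of $m$, let $G=2\sqrt n(p-X/n)$, $g=\sqrt{2\ln m}$, and $w=\sqrt g$. If $0\le G\le g$, then $Y=G^2/2$ and

$$e^{Y}\int_{-w}^we^{-v^2/2}\,dv\le\int_{-w}^{g+w}e^{\beta G-\beta^2/2}\,d\beta.$$

By Hoeffding's lemma, the right side has mean at most $g+2w$. So $I\le(1+o(1))\sqrt{\ln m/\pi}$.

For an upper bound in terms of $n$, let $h=p-x>0$ and $z=1-2x$. Then

$$\mathrm{kl}(x,p)-2h^2=\int_x^p(v-x)\frac{(1-2v)^2}{v(1-v)}\,dv\ge h^2\Big(2z^2-\frac{16}3zh+4h^2\Big)\ge c\,h^2(z^2+h^2).$$

The terms with $|z|\le\frac12$ have $b_k\le C/\sqrt n$, so they contribute at most $Cn^{-1/2}\sum_ke^{-cnh^4}\le Cn^{1/4}$. The terms with $|z|>\frac12$ have $Y_H\le\lambda Y_{kl}$ for an absolute constant $\lambda<1$. By Chernoff's bound, they contribute at most $\mathbb Ee^{\lambda Y_{kl}}\le1/(1-\lambda)$. So $I\le Cn^{1/4}$, which completes (6).
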